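# Rays per Surface Voxel Determine the Competitive Ratio of Noiseless Occupancy Mapping up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that maps an unknown scene chooses views by estimating their information gain, and unseen occluders can make these estimates badly wrong. We ask how many extra views this costs, compared with a clairvoyant planner that knows the scene. We consider static occupancy maps, noiseless depth rays and an arbitrary known finite set of candidate views. The task is to observe every voxel, free or occupied, that some candidate can see. The worst-case answer is governed by $\kappa$, the largest number of rays in one image that land on the same surface voxel.

We give a deterministic polynomial-time algorithm that takes $O((\kappa+\log n)\log N\log P)$ times the clairvoyant number of views. Here a view has at most $P$ rays and $n$ voxels, and a voxel lies in at most $N$ views. The algorithm needs no prior and can be wrapped around any planner that proposes views of positive gain. A factor $\Omega(\kappa)$ is unavoidable, even for randomized planners and pinhole cameras. In contrast, planners that use only single-view gain estimates and realized gains lose a polynomial factor on combinatorial instances with $\kappa=1$, however they recalibrate their estimates.

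## I. Introduction

A robot that inspects a structure or searches a building should see all that it can, using few views. If the scene is known, this is a set cover problem. If it is unknown, the robot does not know the sets, because what a view reveals depends on occluders that have not been seen yet.

He et al. [1] describe this difficulty as a game. An adversary supplies misleading estimates of the information gain, and the robot learns the true gain only after it has looked. They suggest that a fixed scene limits the damage, and they learn a correction to the estimates from realized gains. Their regret bound after $T$ steps is $O(T^{3/4}+\lambda T+\Delta)$, where $\lambda$ is the error that the correction cannot express and $\Delta$ is the loss from path planning. This leaves open whether learning in hindsight can bring the robot close to a planner that knows the scene.

We answer this question for complete mapping of a static occupancy grid with noiseless rays from known candidate views. In this model the adversary must pay for an overestimate. It has to block a ray with a surface voxel that the robot has not seen, and the clairvoyant must see that voxel too. We turn these voxels into evidence about which views are needed. Let $k$ be the clairvoyant number of views, and let $\kappa,n,N,P$ be as in the abstract.

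- **Upper bound (Theorem 1).** The robot completes the map in $O((\kappa+\log n)\log N\log P)\cdot k$ views. At every earlier time, the same ratio holds against the fewest views that would reveal its current map.
- **Lower bound (Theorem 6).** Every planner has worst-case ratio $\Omega(\kappa)$, so the optimal ratio is $\kappa$ up to logarithmic factors.
- **Separation (Theorem 7).** There are combinatorial instances with $\kappa=1$, $k\le 2$ and voxel set $V$ on which planners driven by single-view gains, including that of [1], need $\Omega(\sqrt{|V|})$ views. Our algorithm needs $O(\log^3|V|)$.

The upper bound assumes nothing about the shape of the scene, the dimension or the field of view. For a camera whose pixel spacing matches the map, $\kappa$ is bounded in terms of its range and its distance from obstacles. With these two lengths fixed and a polynomially fine lattice of poses, the ratio is polylogarithmic in the resolution and independent of the size of the scene. Section IV also derives bounds on regret, mission time and safe exploration.

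## II. Related Work

<u>Methods with guarantees:</u> Submodularity gives near-optimal sensing in Gaussian processes [3], and Yang [4] bounds the regret of reconstructing a planar object under a Gaussian process model. Adaptive submodularity [5] fails under occlusion, since finding a voxel free raises the expected gain of views that look through it. Interactive submodular set cover [6] loses the logarithm of the number of possible scenes, which here is the number of voxels. The bounds of Ly and Tsai [7] concern a greedy rule that is given the true gains.

For unknown polygons with $r$ reflex vertices, Ghosh et al. [8] obtain the ratio $(r+1)/2$. Fekete and Schmidt [9] obtain a ratio logarithmic in the aspect ratio, for scans plus travel, in simple rectilinear polygons whose edges must each be seen from one point.

The closest combinatorial results are online set cover [10] and covert set cover [11]. In both, the algorithm can learn exactly which sets contain a given element. A camera restricted to prescribed views has no such query. We know of no earlier polylogarithmic guarantee for arbitrary occluded scenes in this setting.

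We borrow weight doubling from Clarkson [12], exponential element weights from Alon et al. [10], and a greedy charging step from Bar-Yehuda and Even [13]. Yuan et al. [14] use the fact that a blocked ray reveals an occupied voxel to prove termination. The new ingredient here is a hierarchy that charges badly blocked views to the clairvoyant optimum.

<u>Methods without guarantees:</u> Next-best-view planning goes back to Connolly [2]. Common rules use frontiers [15], volumetric information gain [16] or the boundary of the measured surface [17]. A recent benchmark [18] measures the difficulty of an object by a clairvoyant set cover number. Any of these rules can serve as our base planner, provided that it proposes views of positive gain.

## III. Method

### A. Problem Formulation

A scene labels each voxel of a finite set $V$ as free or occupied. A *ray* is a nonempty sequence of distinct voxels. It *reveals* the labels of its voxels up to and including the first occupied one, and it *lands* on that voxel. If all its voxels are free, it reveals them all. Voxels known in advance to be free may be left out of the rays.

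A *view* $x$ is a nonempty list of rays. The robot knows a finite set $\mathcal X$ of candidate views. Let $U(x)$ be the set of voxels on the rays of $x$, and let $\mathrm{Vis}(x)\subseteq U(x)$ be the set that they reveal. We use four parameters:

- $P$ is the largest number of rays in a view.
- $n$ is the largest size of a set $U(x)$.
- $N$ is the largest number of sets $U(x)$ that contain one voxel.
- $\kappa$ is the largest number of rays of one view that land on one voxel, or $1$ if no ray lands.

Only $\kappa$ depends on the scene, and the algorithm does not need to know it. Logarithms are in base 2, and are taken to be at least 1 inside asymptotic notation.

After views $x_1,\dots,x_t$, the *map* is $M_t=\bigcup_{s\le t}\mathrm{Vis}(x_s)$. Other voxels are *unknown*. The map is *complete* when it equals $\bigcup_{x\in\mathcal X}\mathrm{Vis}(x)$. Let $k(M)$ be the fewest views that together reveal $M$, and let $k$ be its value for the complete map.

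Under a prior with independent voxels, the specific (realized) information gain of [1] is

$$r_t^*(x)=\sum_{v\in \mathrm{Vis}(x)\setminus M_{t-1}}H_v,$$

where $H_v$ is the prior entropy of voxel $v$.

The *open part* of a ray is the set of its unknown voxels that are not preceded by a known occupied voxel. When a view is taken, a ray is *blocked* if it lands on a previously unknown voxel. A view is *unfinished* if it would reveal an unknown voxel. Three facts follow from the definitions.

- **(F1)** Every unknown voxel that a ray would reveal lies in its open part.
- **(F2)** A ray that is not blocked reveals its whole open part.
- **(F3)** A view is unfinished exactly when one of its rays has a nonempty open part.

For (F3), note that the first voxel of an open part is preceded only by known free voxels. The robot can therefore tell which views are unfinished and when its map is complete.

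> **Main idea.** After a discovery, the robot credits the untaken views that might also have made it. A view with enough credit is scored by an estimate that tolerates a few blocked rays. If the view is taken and falls well short of this estimate, it has exposed many new surface voxels. These become evidence for another copy of the learner, which tolerates twice as many blocked rays. A view has at most $P$ rays, so $O(\log P)$ copies suffice.

### B. Estimating the gain under occlusion

The algorithm has levels $j=0,\dots,J-1$, where $J=\lceil\log P\rceil+2$. Level $j$ keeps a *price* $\varphi_j(v)$ for each voxel, initially $1/n$. The price of a set is the sum over its voxels.

The procedure ESTIMATE$(x,j)$ works on a temporary copy of these prices and goes through the rays of $x$ in order. Each ray collects price from the voxels of its open part, in fractions if necessary, until it has $2^{-j}$ or nothing is left there. A ray is *full* if it collects $2^{-j}$. The procedure returns

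$$F=\text{the total collected},\qquad S=\text{the union of the open parts of the rays that are not full}.$$

For disjoint rays, $F$ is a weighted count of the unknown voxels in view, clipped at $2^{-j}$ per ray.

### C. Selecting viewpoints using hindsight

For each view $x$, level $j$ keeps three items:

- a *claim* $S_j(x)$, a set of voxels that $x$ is expected to see, initially $U(x)$;
- a *stake* $w_j(x)$, initially $1/N$;
- a *counter* $c_j(x)$ of discoveries inside the claim, initially $0$.

The *base planner* is any rule that proposes unfinished views. It may be adversarial.

```
Algorithm 1
 1  while some view is unfinished:
 2      take an unfinished view proposed by the base planner
 3      REVIEW(0, {v}), for any voxel v newly revealed by this view

REVIEW(j, B):
 4  for every view x:  c_j(x) ← c_j(x) + |B ∩ S_j(x)|
 5  while some unfinished view x has c_j(x) ≥ 2^j:
 6      c_j(x) ← 0;  w_j(x) ← 2 w_j(x);  (F, S) ← ESTIMATE(x, j)
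 7      if F < 1 and w_j(x) ≤ 1:
 8          S_j(x) ← S;  φ_j(v) ← (1 + w_j(x)) φ_j(v) for all v in S
 9      else:
10          take view x
11          if more than 2^(j−1) of its rays were blocked:
12              REVIEW(j+1, landing voxels of ⌈2^(j−1)⌉ blocked rays)
```

We call the argument $B$ a *batch* of level $j$. Batches consist of newly revealed voxels, so they are disjoint. A batch of level $0$ is one voxel. A batch of level $j\ge1$ consists of occupied voxels and satisfies

$$2^{j-2}/\kappa\le |B|\le 2^j. \tag{1}$$

Line 12 requires $2^{j-1}<P$, so no level above $J-1$ is called. Each pass through line 6 resets a counter, and nested calls change only the counters of higher levels. No view is taken twice. The algorithm therefore completes the map in time polynomial in the size of the ray lists, apart from the time used by the base planner.

## IV. Analysis

We fix an arbitrary scene and an arbitrary base planner. The supporting lemmas are proved in the Appendix.

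### A. Bound on the number of views

Let $D=\lfloor\log N\rfloor+1$ and

$$C=12\,J\,D\,(\kappa+\log 8n)=O\big((\kappa+\log n)\log N\log P\big).$$

**Theorem 1.** *In the model of Section III-A, whenever Algorithm 1 has taken $t$ views,*

$$t\le C\,k(M_t).$$

*In particular, it completes the map within $Ck$ views.*

*Proof.* Stop the execution after view $t$. If this view creates a batch, include line 4 for that batch. Write $k_t=k(M_t)$, and let $K_j\subseteq M_t$ be the union of the batches of level $j$.

By Lemma A2, no view reveals more than $3\cdot2^jD$ voxels of $K_j$. Since $k_t$ views reveal all of $K_j$,

$$|K_j|\le 3\cdot 2^jD\,k_t. \tag{2}$$

So there are at most $3Dk_t$ batches of level $0$. By (1), there are at most $12\kappa Dk_t$ batches of each other level. Hence at most $12J\kappa Dk_t$ views create a batch. These include all views taken in line 2.

It remains to count the views that are taken in line 10 at level $j$ and create no batch. Let $W_j$ be the sum of the doubled stakes over all executions of line 6 at this level. Write $W_j=W'+W''$, where $W'$ comes from executions followed by line 8 and $W''$ from the others. Lemma A3 and (2) give

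$$W_j\le 6D\,k_t\log 4n .$$

At most $W''$ of the views in question have a doubled stake above $1$. Each of the rest has $F\ge1$ and at most $2^{j-1}$ blocked rays. By Lemma A1(b), it reveals new voxels of price at least $1/2$. These new voxels form disjoint subsets of $M_t$, and prices never decrease.

The initial price of $M_t$ is $|M_t|/n\le k_t$. By Lemma A1(a), an execution of line 8 with stake $w$ adds $w\varphi_j(S)\le wF<w$ to the total price. So the final price of $M_t$ is at most $k_t+W'$. The number of views in question is therefore at most

$$W''+2(k_t+W')\le 2k_t+12Dk_t\log 4n\le 12Dk_t\log 8n .$$

Summing over the $J$ levels and adding the views that create a batch gives $t\le Ck_t$. ∎

### B. Bound for depth cameras

Suppose that voxels are cubes of side $h$. Suppose also that the rays of a view are straight segments of length at most $R$ from one point, with pairwise angles at least $\alpha$.

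**Proposition 2.** *If every viewpoint is at distance at least $\delta\ge h$ from every occupied voxel, then $\kappa\le(1+3h/(\delta\alpha))^2$.*

*Proof.* An occupied voxel lies in a ball of radius $\sqrt3h/2$ whose center is at distance at least $\delta$. The directions that meet it lie in a spherical cap of radius $\psi\le\arcsin(\sqrt3h/(2\delta))\le3h/(2\delta)$. Caps of radius $\alpha/2$ around the rays that land on it have disjoint interiors and lie in a cap of radius $\psi+\alpha/2$. The area of a cap divided by its squared radius decreases with the radius. So there are at most $(1+2\psi/\alpha)^2$ such rays. ∎

Take $\alpha=\Omega(h/R)$, which means a bounded number of rays per voxel at full range. Take $\delta\le R$ and a lattice of poses for which $N$ is polynomial in $R/h$. Then $P$ and $n$ are also polynomial in $R/h$, and

$$C=O\big((R/\delta)^2\log^2(R/h)+\log^3(R/h)\big).$$

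### C. Regret, mission time and safety

With one view per step, the active perception regret of [1] is

$$\varrho_T=\sum_{t=1}^T\Big[\max_{x\in\mathcal X} r_t^*(x)-r_t^*(x_t)\Big].$$

All gains vanish once the map is complete. Theorem 1 thus gives a bound that scales with $k$ and has no term $\lambda T$.

**Corollary 3.** *Under a prior with independent voxels, if no view has specific gain above $\beta$, then $\varrho_T\le\beta Ck$ for every $T$.*

Next, let each view take one unit of time, and let travel times form a known metric on the views and the starting point. Let $\Lambda\ge1$ bound the travel time between any two views with $U(x)\cap U(x')\neq\emptyset$.

**Corollary 4.** *There is a polynomial-time base planner with the following property. If some route from the start completes the map with travel time $A$ and $k'$ views, then Algorithm 1 completes it in time at most $2A+6\Lambda Ck'$.*

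Finally, the reachable views need not be known in advance if the robot keeps a clearance and can take panoramas. In the setting of Section IV-B, tile space by cubic blocks of side $\delta$, each a union of voxels. A block is *safe* if it and its 26 neighbors are free. The robot starts in a safe block and may move only through face-adjacent safe blocks, of which finitely many are reachable.

Each block contains a known finite set of views. One of them is a panorama from its center, whose rays cross every voxel of the surrounding $5\times5\times5$ blocks. Let $\mathcal X$, now unknown, consist of the views in the reachable blocks.

**Corollary 5.** *In this setting the robot can complete the map with $(C+O((R/\delta)^3))\,k$ views, without leaving the safe blocks.*

Corollaries 4 and 5 are proved in the Appendix.

## V. Lower Bounds

In place of experiments, we test Theorem 1 against adversarial scenes. Planners in this section may be randomized and have unlimited computation. The proofs of the theorems are in the Appendix.

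### A. Arbitrary planners

**Theorem 6.**

*(a) For every integer $q\ge2$, there is a set of pinhole views in three dimensions such that every planner takes at least $\kappa/2$ views in expectation on some scene with $\kappa=q^2$ and $k=2$. In this construction $\kappa=\Theta((R/\delta)^2)$.*

*(b) For all integers $\kappa\ge2$ and $m\ge1$, there is a combinatorial set of views with $P=\kappa^m$ such that every planner takes at least $1+m(\kappa-1)/2$ views in expectation on some scene with this $\kappa$ and $k=1$.*

Part (a) shows that the linear dependence on $\kappa$ in Theorem 1 is necessary. Part (b) gives the ratio $\Omega(\kappa\log P/\log\kappa)$, so a logarithmic factor is needed already at $\kappa=2$.

### B. Planners driven by information gain

The *profile* of a view is the multiset of the sizes of the open parts of its rays. When the rays of a view are disjoint and the prior is i.i.d., the profile determines the view's exact expected information gain. It also determines the number of unknown voxels in view.

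Call a planner *gain-based* if its choices depend only on the labels of the views, their current and past profiles, its past choices, the number of voxels that each choice revealed, and its random bits. On such instances this class includes greedy information maximization. It also includes the method of [1] with any improvement function learned from realized gains.

**Theorem 7.** *For every gain-based planner and every $q\ge2$, there is a combinatorial instance with $|V|=q(q+1)$, disjoint rays within each view, $\kappa=1$ and $k\le2$, on which the planner takes more than $\sqrt{|V|}/2$ views in expectation. Algorithm 1 takes $O(\log^3|V|)$ views on it.*

Recalibrating the size of the gain is therefore not enough. Algorithm 1 also uses which voxels were discovered and which other views could have seen them.

**Remark.** Theorem 1 has no analogue for collecting a fixed fraction of the information. Take $q$ views, each a single ray of $\beta\ge q$ voxels, with all rays disjoint. One random ray is free, and the others have an occupied first voxel. Under the uniform prior, one view yields more than half of the available information. Yet every planner takes at least $(q-1)/2$ other views first, in expectation. Here $k=q$ and $\kappa=1$, so the factor $\beta k$ in Corollary 3 is also necessary.

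## VI. Conclusion

For complete, noiseless occupancy mapping from known candidate views, the worst-case cost of not knowing the scene is the number of rays per surface voxel, up to logarithmic factors. A deterministic algorithm attains this bound by treating failed predictions as evidence about the optimal views.

Several questions remain. At constant $\kappa\ge2$, the upper bound has three logarithmic factors and the lower bound has one. The constants are not optimized, and we have not tested the algorithm on a robot. The proof also relies on exact ray geometry and a static scene, so it does not cover pose errors, moving objects or learned radiance fields.

## Appendix

**Lemma A1.** *Let $(F,S)$ be returned by* ESTIMATE$(x,j)$.

*(a) We have $\varphi_j(S)\le F$, and at most $2^jF$ rays are full.*

*(b) If $x$ is taken next and $b$ rays are blocked, the newly revealed voxels have price at least $F-b2^{-j}$.*

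*Proof.* A ray that is not full leaves no uncollected price in its open part. So the whole price of $S$ is collected. Each full ray contributes $2^{-j}$ to $F$. This proves (a).

The rays that are not blocked collected at least $F-b2^{-j}$ from their open parts, and no price was collected twice. By (F2), they reveal these parts. This proves (b). ∎

Fix a level $j$. A *phase* of a view is the period during which one of its claims is in force. The stake of a claim is the value of $w_j(x)$ when the claim is made. The successive claims of a view have stakes $1/N,2/N,4/N,\dots$, all at most $1$. So each view has at most $D$ phases. A batch belongs to the phase in which its line 4 is executed.

**Lemma A2.** *For every view $x$ and level $j$, we have $|K_j\cap\mathrm{Vis}(x)|\le3\cdot2^jD$.*

*Proof.* Fix a phase of $x$, with claim $S$. It suffices to show that its batches contain at most $3\cdot2^j$ voxels of $\mathrm{Vis}(x)$.

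*Voxels inside $S$.* Let $B$ be the last batch of the phase that meets $\mathrm{Vis}(x)$. If there is none, we are done. Consider the moment just before the view that revealed $B$. At this moment $x$ is unfinished, so it has been unfinished throughout and has never been taken.

The view that revealed $B$ is taken in line 2 if $j=0$, and at level $j-1$ otherwise. Calls only go to higher levels, so no call of level $j$ is in progress. Every earlier call of level $j$ has therefore left the loop in line 5, which gives $c_j(x)<2^j$.

Since $x$ has never been taken, each reset of its counter began a new phase. The counter thus equals the number of voxels of $S$ in the earlier batches of this phase. Together with $B$, these batches contain fewer than $2^j+|B|\le2\cdot2^j$ voxels of $S$.

*Voxels outside $S$.* Let $v\in\mathrm{Vis}(x)\setminus S$ belong to a batch of the phase. Then $S$ is not the initial claim $U(x)$, so it was made in line 8 with $F<1$. By Lemma A1(a), fewer than $2^j$ rays were full at that time.

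The voxel $v$ was still unknown then. By (F1), it lay in the open part of a ray of $x$ that reveals it. This ray was full, because $v\notin S$.

For $j=0$ no ray was full, so no such $v$ exists. For $j\ge1$ the voxel $v$ is occupied, so the full ray lands on it. A ray lands on at most one voxel, so there are fewer than $2^j$ such voxels. ∎

**Lemma A3.** *For every level $j$, we have $W_j\le 2^{1-j}|K_j|\log 4n$.*

*Proof.* Fix a voxel $v$. We first bound the total stake of all claims of level $j$ that contain $v$, over all views and phases.

The initial claims contribute at most $N\cdot(1/N)=1$. A later claim $S\ni v$ with stake $w\le1$ multiplies $\varphi_j(v)$ by $1+w$, which lies between $2^w$ and $2$. Just before this multiplication, $\varphi_j(v)\le\varphi_j(S)\le F<1$. So the price starts at $1/n$ and stays below $2$. The stakes of these later claims therefore sum to at most $\log 2n$, and the total is at most $\log 4n$.

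Each execution of line 6 doubles the stake of a claim that contains at least $2^j$ voxels of $K_j$. This happens at most once per claim, since afterwards the claim is replaced or the view is finished. Summing over claims $S$ with stakes $w$,

$$W_j\le\sum_{(S,w)}2w\,\frac{|S\cap K_j|}{2^j}=2^{1-j}\sum_{v\in K_j}\ \sum_{(S,w):\,v\in S}w\le2^{1-j}|K_j|\log 4n .\qquad\blacksquare$$

***Proof of Corollary 4.*** Choose a maximal set $Y$ of views with pairwise distances above $2\Lambda$. Each $y\in Y$ reveals some voxel, which a view $g(y)$ on the given route also reveals. So $g(y)$ is within distance $\Lambda$ of $y$. It follows that $g$ is injective and $|Y|\le k'$.

Adding detours to the route gives a walk from the start through $Y$ of length at most $A+2\Lambda k'$. The robot walks around a minimum spanning tree of $Y$ and the start, which takes time at most $2A+4\Lambda k'$. At each $y$, the base planner proposes unfinished views within distance $2\Lambda$ until none remain. By maximality of $Y$, this completes the map.

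A proposed view costs a round trip of at most $4\Lambda$. For a view $x$ taken in line 10, the counter was below $2^j$ before the current call. So $U(x)$ meets the current batch, and $x$ is within distance $\Lambda$ of the view that revealed that batch. Following the recursion costs a round trip of at most $2\Lambda$ for $x$.

Since $k\le k'$, the total time is at most $2A+4\Lambda k'+(4\Lambda+1)Ck'\le2A+6\Lambda Ck'$. ∎

***Proof of Corollary 5.*** Let $Q$ be a safe block and $Q'$ an adjacent block. The cube formed by $Q'$ and its 26 neighbors is convex and contains the center of $Q$.

If this cube contains an occupied voxel, a ray of the panorama of $Q$ crosses that voxel and stays in the cube on the way. That ray lands in the cube. If the cube is free, no ray lands in it. So the panorama decides whether $Q'$ is safe. Depth-first search thus finds all $m$ reachable blocks safely, with $m$ views.

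Every voxel of a reachable block is revealed by that block's panorama, and one view reveals $O((R/h)^3)$ voxels. Hence $m(\delta/h)^3\le k\cdot O((R/h)^3)$, which gives $m=O((R/\delta)^3)\,k$. The robot now knows $\mathcal X$, and it runs Algorithm 1 from an empty map. ∎

For the lower bounds we draw a random instance and fix the planner's random bits. Averaging then gives one instance that is hard for the randomized planner. We use the following observation twice.

**(★)** Suppose that each view is *good* with probability $1/s$, and that until a good view is taken the planner's feedback depends only on its own choices. Its choices up to that point then follow a fixed sequence. The first $T$ of them contain a good view with probability at most $T/s$. So the expected number of views up to and including the first good one is at least $\sum_{T=0}^{s-1}(1-T/s)=(s+1)/2$.

***Proof of Theorem 6(a).*** Use unit voxels and an integer $\delta\ge1$. The unknown voxels, called *shutters*, form two arrays. Their centers are $(2a,2b,0)$ and $(2a,2b,8q\delta)$ for integers $0\le a,b<q$. All other voxels are known to be free.

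Put a camera at distance $\delta$ behind the center of each shutter, on the side away from the other array. Its $q^2$ rays end at the centers of the opposite shutters.

Each ray has slope below $1/(4\delta)$ in both lateral coordinates. While it crosses its own array, its offset from the center of its own shutter is below $(\delta+1/2)/(4\delta)<1/2$ in each coordinate. In the opposite array, its offset from its target is below $1/2$ as well. So each ray consists of its own shutter followed by one opposite shutter.

In each array, make one uniformly random shutter free and the rest occupied. The two cameras behind the free shutters are good, and together they reveal everything. Any other camera reveals only its own shutter, on which all its $q^2$ rays land. Thus $k=2$ and $\kappa=q^2$, and the map cannot be completed without a good view. Apply (★) with $s=q^2$. The range is $R=\Theta(q\delta)$, so $\kappa=\Theta((R/\delta)^2)$. ∎

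***Proof of Theorem 6(b).*** Let $\Sigma=\{1,\dots,\kappa\}^m$. The voxels are the pairs $(i,y)$ with $1\le i\le m$ and $y\in\Sigma$. Each $x\in\Sigma$ is a view, with one ray for each $z\in\Sigma$.

For $z=x$, the ray is $(1,z),\dots,(m,z)$. Otherwise, let $i$ be the first position where $z$ and $x$ differ, and let $z'$ be $z$ with letter $i$ replaced by $x_i$. The ray is

$$(1,z),\ \dots,\ (i-1,z),\ (i,z'),\ (i,z).$$

Draw $g\in\Sigma$ uniformly. Make $(i,y)$ free exactly when $y$ and $g$ agree in their first $i$ letters.

Let $p(x)$ be the length of the common prefix of $x$ and $g$. A ray with $i\le p(x)$ lands on $(i,z)$, and no other ray of $x$ lands there. If $p(x)<m$, every other ray lands on $(p(x)+1,y)$, where $y$ is $z$ with letter $p(x)+1$ replaced by that of $x$. Exactly $\kappa$ rays land on each such voxel. So the scene has the stated $\kappa$, and the observation from $x$ is determined by $x$ and $p(x)$.

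Every revealed voxel $(i,y)$ has $y$ agreeing with $g$ in its first $i-1$ letters. Ray $y$ of view $g$ reveals any such voxel, so $k=1$. Only view $g$ reveals $(m,g)$, so the planner must take it.

Fix $i$ and condition on $g_1,\dots,g_{i-1}$. Until the planner takes a view with $p\ge i$, its views follow a fixed sequence. Those that begin with $g_1,\dots,g_{i-1}$ try letters in position $i$ in a fixed order. Since $g_i$ is uniform, the planner takes at least $(\kappa-1)/2$ views with $p=i-1$ in expectation. Sum over $i$ and add the view $g$. ∎

***Proof of Theorem 7.*** There are two groups $a\in\{1,2\}$, each with views $(a,i)$ for $1\le i\le q$. In each group, draw a good index $g_a$ uniformly. Group $a$ has two kinds of voxels:

- a voxel $s_{a,i}$ for each $i$, occupied exactly when $i\ne g_a$;
- a free voxel $u_{a,I}$ for each subset $I\subseteq\{1,\dots,q\}\setminus\{g_a\}$ of size one or two.

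This gives $q(q+1)$ voxels in all.

View $(a,i)$ has one long ray, which consists of $s_{a,i}$ followed by all $u$-voxels of the other group. It also has one single-voxel ray for each $i'\ne g_a$. That voxel is $u_{a,\{i,i'\}}$ if $i\ne g_a$, and $s_{a,i'}$ if $i=g_a$.

The rays of each view are disjoint, so $\kappa=1$. The two good views reveal everything, and no other view reveals $s_{a,g_a}$.

Suppose that only bad views have been taken, and that $m_a$ bad views of group $a$ remain untaken. Every untaken view of group $a$, good or bad, then has the same profile. Its long ray has an open part of size $1+m_{3-a}(m_{3-a}+1)/2$, and exactly $m_a$ of its other rays have nonempty open parts. Taken views have only empty open parts. A new bad view of group $a$ reveals $1+m_a$ new voxels.

The feedback of a gain-based planner therefore depends only on its own choices. By (★) with $s=q$, it takes at least $(q+1)/2>\sqrt{|V|}/2$ views in expectation. Since $P=q$, $N\le2q$ and $n\le|V|$, Theorem 1 gives the bound for Algorithm 1. ∎
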